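\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{Bounding the Periodic Response of Contractive Systems\\ by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a periodic system on a convex state-space, assuming that a matrix measure of its Jacobian is bounded above by a negative constant. Margaliot and Coogan bounded the distance between its periodic trajectory and any trajectory of a second system that has the same period and stays in the state-space. We give a short proof of their theorem, for an arbitrary norm and with the same bound. The proof applies the first-derivative test and the scalar mean value theorem at a single instant, where the distance minus the bound is largest. It needs no input-to-state stability estimate, no Dini derivatives, no Gr\"onwall-type lemma, and no summation over periods. We also deduce their low-pass filter theorem, for an additive sinusoidal input and a fixed compact and convex invariant set, without requiring the response of the linearized system to remain in that set.
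\end{abstract}

\section{Introduction}

In a \emph{contractive} system the distance between two solutions decays exponentially~\cite{LS}. Suppose that such a system has period~$T$ in time and leaves a compact and convex set invariant. Then this set contains exactly one $T$-periodic solution~$\gamma$, and all the solutions in the set converge to it~\cite{RBS}. This property, called \emph{entrainment}, explains for example how a transcriptional module locks on to a periodic signal. It does not say where~$\gamma$ lies.

Margaliot and Coogan~\cite{MC} locate~$\gamma$ by comparing it with a known $T$-periodic trajectory~$\kappa$ of another system. Their main theorem~\cite[Theorem~2]{MC} assumes contraction in the sense of a matrix measure and that~$\kappa$ stays in the state-space. It bounds~$|\gamma(t)-\kappa(t)|$ in terms of the mismatch between the two vector fields along~$\kappa$, and their other theorems build on it.\footnote{Numbering and comparisons refer to the arXiv text~\cite{MC}. We have not consulted the later journal article~\cite{CM}.}

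The proof in~\cite{MC} rests on the input-to-state stability~(ISS) estimate of Desoer and Haneda~\cite{DH}, in the form used by Botner et al.~\cite{BZMG}. Most of the work lies in that estimate. A general norm is not differentiable, so the usual derivation establishes and then integrates a differential inequality for a nonsmooth function. Davydov, Jafarpour and Bullo~\cite{DJB} have since obtained more general ISS estimates, in a framework built on weak pairings, Dini derivatives, and a nonsmooth Gr\"onwall inequality.

Here we prove the theorem without passing through ISS. The bound of~\cite{MC} is the periodic solution~$w$ of a scalar linear equation. We examine one point where~$|\gamma-\kappa|-w$ is maximal, and there replace the norm by one linear functional. The resulting function is differentiable, and the sign of its derivative shows that the maximum is not positive.

The ingredients are classical. The relation between matrix measures and norming functionals is due to Lumer~\cite{Lumer}, and Aminzare and Sontag~\cite{AS} brought the associated semi-inner products into contraction theory. Touching the norm of a curve from below by a linear functional is the idea behind Kato's differentiation lemma~\cite{Kato}; supporting functionals play a similar role in Hamilton's maximum principle for systems~\cite{Hamilton}. Comparison under periodic boundary conditions is standard in the method of upper and lower solutions (see, e.g.,~\cite{Sun}). Our contribution is to combine these ideas into a direct proof, which we have not seen elsewhere. The bound itself belongs to~\cite{MC}.

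Section~\ref{sec:pre} fixes the notation and recalls the existing argument. Section~\ref{sec:main} contains the complete new proof. Sections~\ref{sec:approx} and~\ref{sec:lpf} recover the approximation bounds and the low-pass filter theorem of~\cite{MC}, and Section~\ref{sec:disc} compares the two proofs.

\section{Preliminaries}\label{sec:pre}

Fix a norm~$|\cdot|$ on~$\R^n$, with induced matrix norm~$\|\cdot\|$ and \emph{matrix measure}
\[
\mu(A):=\lim_{h\downarrow0}\frac{\|I+hA\|-1}{h}.
\]
Let~$\Omega\subseteq\R^n$ be nonempty and convex. We work with a system
\begin{equation}\label{eq:f}
\dot x=f(t,x)
\end{equation}
for which~$f$ is differentiable in~$x$, both~$f$ and~$J:=\partial f/\partial x$ are continuous, and
\begin{equation}\label{eq:mu}
\mu(J(t,x))\leq-\eta<0\qquad\text{for all }t\geq0,\ x\in\Omega.
\end{equation}
It will be compared with an approximating system
\begin{equation}\label{eq:g}
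\dot y=g(t,y),
\end{equation}
which need not be contractive. A trajectory means a continuously differentiable solution. Less regular solutions of~\eqref{eq:g} are covered in Remark~\ref{rem:ac}.

Apart from one-variable calculus, the main proof uses one fact. For every~$v\in\R^n$ there is a \emph{norming functional}, that is, a linear map~$\ell:\R^n\to\R$ such that
\begin{equation}\label{eq:ell}
\ell(v)=|v|,\qquad \ell(z)\leq|z|\quad\text{for all }z\in\R^n.
\end{equation}
For~$v=0$ take~$\ell=0$. Otherwise,~\eqref{eq:ell} says that the unit ball has a supporting hyperplane at its boundary point~$v/|v|$ (see~\cite[Section~11]{Rock}). For example, $\ell(z)=\sum_i v_iz_i/|v|$ works for the Euclidean norm, and~$\ell(z)=\sum_i\operatorname{sign}(v_i)z_i$ works for the norm~$\sum_i|z_i|$.

For later comparison only, we recall the route taken in~\cite{MC}. It starts from the estimate
\begin{equation}\label{eq:iss}
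|x(t)-y(t)|\leq e^{-\eta t}|x(0)-y(0)|+\int_0^te^{-\eta(t-s)}|f(s,y(s))-g(s,y(s))|\diff s
\end{equation}
for trajectories of~\eqref{eq:f} and~\eqref{eq:g} that stay in~$\Omega$ on~$[0,t]$~\cite{DH,BZMG}. When the usual proof of~\eqref{eq:iss} is included, the route has four steps.
\begin{enumerate}
\item[(i)] Write a linear equation for~$x-y$ whose matrix~$M(t)$ is an integral of Jacobians, and pass~$\mu$ through the integral to obtain~$\mu(M(t))\leq-\eta$.
\item[(ii)] Bound a one-sided derivative of the nonsmooth function~$|x-y|$ at all times.
\item[(iii)] Integrate this inequality by a comparison lemma, which gives~\eqref{eq:iss}.
\item[(iv)] For periodic trajectories, split the integral in~\eqref{eq:iss} into periods, sum a geometric series, and let the number of periods tend to infinity.
\end{enumerate}

\section{The distance between two periodic trajectories}\label{sec:main}

The following result is~\cite[Theorem~2]{MC}. There~$\Omega$ is also compact and invariant. These two assumptions serve only to guarantee that~$\gamma$ exists (see Remark~\ref{rem:iss}), so we leave them out.

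\begin{Theorem}\label{thm:main}
Let~$\Omega$ be convex, let~$f$ and~$g$ have period~$T>0$ in~$t$, and assume~\eqref{eq:mu}. Let~$\gamma$ and~$\kappa$ be $T$-periodic trajectories of~\eqref{eq:f} and~\eqref{eq:g}, respectively, both contained in~$\Omega$. Put
\[
r(t):=|f(t,\kappa(t))-g(t,\kappa(t))|,\qquad c(t):=\int_0^te^{-\eta(t-s)}r(s)\diff s.
\]
Then
\begin{equation}\label{eq:main}
|\gamma(\tau)-\kappa(\tau)|\leq\frac{e^{-\eta\tau}}{1-e^{-\eta T}}\,c(T)+c(\tau)\qquad\text{for all }\tau\in[0,T].
\end{equation}
\end{Theorem}

\begin{proof}
Let~$d:=\gamma-\kappa$, and let~$w(\tau)$ be the right-hand side of~\eqref{eq:main}. Then
\[
\dot w=-\eta w+r,\qquad w(0)=\frac{c(T)}{1-e^{-\eta T}}=w(T).
\]
The continuous function~$|d|-w$ has equal values at~$0$ and~$T$, so it attains its maximum over~$[0,T]$ at some~$t_*\in(0,T]$. Put~$v:=d(t_*)$. It suffices to show that~$|v|\leq w(t_*)$.

Choose~$\ell$ as in~\eqref{eq:ell}. The differentiable function~$\ell(d)-w$ is at most~$|d|-w$, with equality at~$t_*$. Hence it too is maximal at~$t_*$, and since~$t_*>0$,
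\begin{equation}\label{eq:fermat}
\dot w(t_*)\leq\ell(\dot d(t_*)).
\end{equation}

From now on the time is~$t_*$, and we omit it. The segment from~$\kappa$ to~$\gamma=\kappa+v$ lies in~$\Omega$. The mean value theorem for~$s\mapsto\ell(f(\kappa+sv))$ on~$[0,1]$ thus gives~$\xi\in\Omega$ such that, with~$A:=J(\xi)$ and any~$h>0$,
\[
\ell\big(f(\gamma)-f(\kappa)\big)=\ell(Av)=\frac{\ell\big((I+hA)v\big)-|v|}{h}\leq\frac{\|I+hA\|-1}{h}\,|v|.
\]
As~$h\downarrow0$, the right-hand side tends to~$\mu(A)|v|\leq-\eta|v|$. Therefore~\eqref{eq:fermat} yields
\[
-\eta w+r\leq\ell(\dot d)=\ell\big(f(\gamma)-f(\kappa)\big)+\ell\big(f(\kappa)-g(\kappa)\big)\leq-\eta|v|+r,
\]
that is,~$|v|\leq w$.
\end{proof}

Reading the bound as the solution of a differential equation also explains why it is sharp.

\begin{Example}
Given any continuous $T$-periodic~$r\geq0$, consider the scalar systems~$\dot x=-\eta x+r(t)$ and~$\dot y=-\eta y$. Their periodic trajectories are~$\gamma=w$ and~$\kappa=0$, so~\eqref{eq:main} is an equality for every~$\tau$. This includes~\cite[Example~1]{MC}, where~$\eta=1$, $r(t)=1+\sin(2\pi t/T)$, and sharpness was checked in the limit~$T\to\infty$.
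\end{Example}

Substituting~$c(t)\leq\eta^{-1}(1-e^{-\eta t})\max r$ in~\eqref{eq:main} gives the uniform bound~\cite[Corollary~1]{MC}.

\begin{Corollary}\label{cor:sup}
In the setting of Theorem~\ref{thm:main},
\[
\max_{t\in[0,T]}|\gamma(t)-\kappa(t)|\leq\frac1\eta\max_{t\in[0,T]}|f(t,\kappa(t))-g(t,\kappa(t))|.
\]
\end{Corollary}

\begin{Remark}\label{rem:iss}
The same argument proves~\eqref{eq:iss}, with no periodicity. Let~$x,y$ stay in~$\Omega$ on~$[0,t_1]$, put~$d:=x-y$, and let~$w$ be the right-hand side of~\eqref{eq:iss}. Again~$\dot w=-\eta w+r$, with~$r$ evaluated along~$y$. The maximum of~$|d|-w$ on~$[0,t_1]$ is attained either at~$0$, where the value is zero, or at some~$t_*>0$, where the last two paragraphs of the proof apply unchanged.

So the existence of~$\gamma$ need not be imported either. Suppose that~$f$ is $T$-periodic and~$\Omega$ is compact and invariant. With~$g=f$,~\eqref{eq:iss} shows that the map~$x(0)\mapsto x(T)$ is a contraction of~$\Omega$. As in~\cite{RBS}, Banach's fixed point theorem gives a unique $T$-periodic trajectory in~$\Omega$, and by~\eqref{eq:iss} it attracts all the others.
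\end{Remark}

\begin{Remark}\label{rem:ac}
No regularity of~$g$ is specified in~\cite{MC}. If~$\Omega$ is closed, as it is there, then~\eqref{eq:main} remains true when~$\kappa$ is only absolutely continuous and solves~\eqref{eq:g} almost everywhere. Indeed, the averages~$\kappa_\varepsilon(t):=\varepsilon^{-1}\int_t^{t+\varepsilon}\kappa(s)\diff s$ are~$C^1$, are $T$-periodic, and lie in~$\Omega$. As~$\varepsilon\downarrow0$, we have~$\kappa_\varepsilon\to\kappa$ uniformly and~$\dot\kappa_\varepsilon\to\dot\kappa$ in~$L^1(0,T)$. Apply Theorem~\ref{thm:main} to~$\kappa_\varepsilon$, viewed as a trajectory of~$\dot y=\dot\kappa_\varepsilon(t)$, and pass to the limit.
\end{Remark}

\section{Two Approximating Systems}\label{sec:approx}

Let~$f(t,x)=F(x,u(t))$ with a continuous $T$-periodic input~$u$, and keep the assumptions on~$f$, $\Omega$ and~$\gamma$ from Theorem~\ref{thm:main}. The bounds in~\cite[Theorems~3 and~4]{MC} correspond to two choices of~$g$. Their periodic parts follow from Theorem~\ref{thm:main}, as described next, and their transient parts from Remark~\ref{rem:iss}.

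\subsection{A constant approximation}
Take~$g=0$ and~$\kappa\equiv z\in\Omega$. Then~\eqref{eq:main} holds with~$r(t)=|F(z,u(t))|$, and in particular
\begin{equation}\label{eq:const}
\max_{t\in[0,T]}|\gamma(t)-z|\leq\frac1\eta\max_{t\in[0,T]}|F(z,u(t))|.
\end{equation}

\subsection{A linear approximation}
Take~$g(t,y)=Ay+Bu(t)$, for example the linearization of~$F$ at an equilibrium placed at the origin. If this linear system has a $T$-periodic trajectory~$\kappa$ contained in~$\Omega$, then~\eqref{eq:main} and Corollary~\ref{cor:sup} hold with
\[
r(t)=|F(\kappa(t),u(t))-A\kappa(t)-Bu(t)|.
\]

\section{The Low-Pass Property}\label{sec:lpf}

We turn to~\cite[Theorem~5]{MC}. Its proof there uses the linear approximation above, and hence the inclusion~$\kappa(t)\in\Omega$. This inclusion holds at high frequencies if the equilibrium is interior to~$\Omega$, but it is not among the hypotheses. We avoid it by exchanging the roles of the two systems. The nonlinear terms then act as an input to the linear system, a device also used in~\cite{PGH}.

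\begin{Theorem}\label{thm:lpf}
Let~$\Omega$ be compact and convex, with~$0\in\Omega$. Let~$f$ be a time-invariant~$C^1$ vector field satisfying~\eqref{eq:mu} and~$f(0)=0$. Fix~$b\in\R^n$ and~$a,\phi\in\R$, and assume that, for all large~$\omega$, the set~$\Omega$ is invariant for
\begin{equation}\label{eq:add}
\dot x=f(x)+bu(t),\qquad u(t)=a\cos(\omega t+\phi).
\end{equation}
Put~$T:=2\pi/\omega$ and~$A:=J(0)$. Let~$\gamma$ be the $T$-periodic trajectory of~\eqref{eq:add} in~$\Omega$, and let~$\kappa$ be the $T$-periodic trajectory of~$\dot y=Ay+bu$ in~$\R^n$. Then, as~$\omega\to\infty$,
\[
\max_{t\in[0,T]}|\gamma(t)|=O(1/\omega),\qquad\max_{t\in[0,T]}|\gamma(t)-\kappa(t)|=o(1/\omega).
\]
\end{Theorem}

Here~$\kappa$ is well defined because~$\mu(A)<0$ implies that~$A$ is Hurwitz.

\begin{proof}
Let~$K:=\max_\Omega|f|+|ab|$ and~$L:=\max_\Omega\|J\|$. Since~$|\dot\gamma|\leq K$, any two values of~$f(\gamma)$ differ in norm by at most~$LKT$. Integrating~\eqref{eq:add} over a period shows that~$f(\gamma)$ has mean zero. Thus~$|f(\gamma(t))|\leq LKT$ for all~$t$. Next, apply~\eqref{eq:const} to the unforced system, whose periodic trajectory is~$0$. This gives~$\eta|z|\leq|f(z)|$ for all~$z\in\Omega$, so
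\[
|\gamma(t)|\leq LKT/\eta=O(1/\omega).
\]

The linear system satisfies~\eqref{eq:mu} on all of~$\R^n$. We may therefore apply Corollary~\ref{cor:sup} on~$\R^n$, with the linear system as the contractive one and~\eqref{eq:add} as the approximating one:
\[
\max_{t\in[0,T]}|\kappa(t)-\gamma(t)|\leq\frac1\eta\max_{t\in[0,T]}|A\gamma(t)-f(\gamma(t))|.
\]
The right-hand side is~$o(1/\omega)$, because~$f(z)-Az=o(|z|)$ as~$z\to0$.
\end{proof}

Under these hypotheses~$\kappa$ can leave~$\Omega$ at every frequency.

\begin{Example}
Take the system~$\dot x_1=-x_1+x_2^2$, $\dot x_2=-x_2+u$ from the last example of~\cite{MC}, with~$u(t)=\cos(\omega t)$, on the compact and convex set
\[
\Omega:=\{x:\ |x_2|\leq1,\ x_2^4/4\leq x_1\leq1\}.
\]
The constraints~$|x_2|\leq1$ and~$x_1\leq1$ are preserved by the flow, and~$q:=x_1-x_2^4/4$ satisfies
\[
\dot q=-q+x_2^2(1-x_2u)+\tfrac34x_2^4\geq-q.
\]
Hence~$\Omega$ is invariant. Condition~\eqref{eq:mu} holds with~$\eta=1/2$ for the norm~$|z_1|+4|z_2|$, so Theorem~\ref{thm:lpf} applies. Yet~$\kappa_1\equiv0$ and~$\kappa_2$ is a nonzero sinusoid, so~$\kappa(t)\notin\Omega$ except at two instants in each period.
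\end{Example}

\section{Discussion}\label{sec:disc}

If~\eqref{eq:iss} is taken as given, step~(iv) in Section~\ref{sec:pre} has an easy shortcut: put~$t=T$, use periodicity to solve for~$|\gamma(0)-\kappa(0)|$, and substitute the result back. This is the shortest version of the existing argument known to us, but it retains steps~(i)--(iii). Using variation of constants in place of~(ii) and~(iii) moves the work into the matrix-measure bound on the transition matrix, which is the homogeneous linear case of~\eqref{eq:iss}.

The proof in Section~\ref{sec:main} dispenses with all four steps. Since~$\ell$ is applied before the mean value theorem, a single Jacobian replaces the matrix integral, and nothing about~$\mu$ is used beyond its definition. Since~$\ell$ is chosen only after the maximum has been located, it does not vary with time, and the norm is never differentiated. The conclusion is read off at that instant, so there is no differential inequality to integrate and no series to sum. The one added ingredient is the supporting hyperplane~\eqref{eq:ell}, which is explicit for the norms used in the examples of~\cite{MC}.

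\end{document}
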